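# Optimal Online Newton Tracking under Time-varying Constraints in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately second-order information can track the optimum of a time-varying constrained problem. Online Newton methods are known to succeed when the drift per round, $\bar v$, is a small fraction of $h/L$, where $h$ measures curvature and $L$ is the Lipschitz constant of the Hessian. We treat arbitrary drift for strongly convex losses. Let $\nu=L\bar v/h$, let $d$ be the number of variables minus the number of equality constraints, and allow $k<d/2$ second-order evaluations per round. For $k=1$ and $\nu$ above an absolute constant, the least tracking error of a deterministic algorithm is $\Theta(d\nu\bar v)$. For $k\ge2$ and every $\nu$, it is $\Theta\big(\bar v+\bar v\min\{\nu^2k^{-7},\,d^{3/4}\nu^{1/2}k^{-5/2}\}\big)$. No logarithm or condition number appears. A single method attains these bounds, also under time-varying convex inequality constraints. As a consequence, one evaluation per round gives $O(V_T+1)$ dynamic regret and constraint violation without slow drift or an accurate initial point.

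## I. Introduction

An online decision-maker must act before the current loss and constraints are known. When the data drift, it is natural to compare its decisions with the optimum of each round and to measure the drift by the path length $V_T$ of these optima [1].

Second-order methods are attractive here because their guarantees need not involve the condition number. Lesage-Landry, Taylor and Shames [2] analysed one Newton step per round. Lupien and Lesage-Landry [3] added time-varying linear equality constraints, and gave $O(V_T+1)$ regret and violation bounds for their method, OPEN-M. Interior-point variants followed [4]. The guarantee of [3] needs no convexity, but it is local. The first decision must lie within $h/(2L)$ of the optimum, and the optimum may move by at most $h/(8L)$ per round.

This leaves open what can be achieved when the optimum moves faster than Newton's region of convergence allows, and what additional evaluations would buy. We answer both questions for strongly convex losses. In the notation of the abstract, the minimax tracking error $\mathcal E$ satisfies, for $d\ge 2k+1$ and up to absolute constants,

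$$
\frac{\mathcal E}{\bar v}\asymp
\begin{cases}
1, & k=1,\ \nu\le\nu_0,\\[2pt]
d\nu, & k=1,\ \nu\ge\nu_1,\\[2pt]
1+\min\left\{\dfrac{\nu^2}{k^7},\ \dfrac{d^{3/4}\nu^{1/2}}{k^{5/2}}\right\}, & k\ge2,
\end{cases}
\tag{1}
$$

where $\nu_0$ and $\nu_1$ are absolute constants. Thus one evaluation tracks at any speed, at a price linear in the degrees of freedom. For fixed $d$ and large $\nu$, a second evaluation reduces the growth from $\nu$ to $\sqrt\nu$. Further evaluations do not change that exponent while $k<d/2$.

The closest earlier results are of three kinds. First, Madden, Becker and Dall'Anese [5] give matching tracking bounds for first-order methods. These depend on the condition number and allow past losses to be evaluated, and the lower bound is infinite-dimensional. Yang et al. [6] obtain $O(V_T+1)$ regret from one gradient per round, given a Lipschitz gradient that vanishes at the optimum.

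Second, the dimension-free complexity of minimizing a fixed convex function with second-order evaluations is known [7]–[10]. The exponent $7$ in (1) comes from the same acceleration phenomenon.

Third, dimension-dependent guarantees are known for chasing convex bodies [11], [12], for cutting-plane games with a fixed target [13], [14], and for searching for a moving scalar [15]. In those problems every cut is valid. A Newton step gives a valid cut only when the optimum is far away, and the agent cannot tell when that is.

To our knowledge, the second and third lines of (1) are new. The upper bounds turn Newton steps into deep cuts and feed these to a log-concave filter. The lower bounds keep one coordinate of the optimum hidden forever by recycling the others.

## II. Background

### A. Problem definition

The problem at round $t=1,2,\dots$ is

$$
\min_{x\in\mathbb R^n} f_t(x)\quad\text{s.t.}\quad A_tx=b_t,\quad x\in\mathcal K_t .
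$$

Here $f_t$ is twice continuously differentiable and $A_t\in\mathbb R^{p\times n}$ has rank $p<n$. The closed convex set $\mathcal K_t$ represents any inequality constraints. Let $\mathcal A_t=\{x:A_tx=b_t\}$ and $d=n-p$. The feasible set $\mathcal X_t=\mathcal A_t\cap\mathcal K_t$ is nonempty, and $x_t^*$ denotes the optimum. Norms are Euclidean, $B(c,R)$ is a closed ball, and $\Pi$ denotes projection.

The agent plays $x_t$ and then learns $A_t$, $b_t$ and $\mathcal K_t$. It next makes up to $k$ *evaluations*. Each returns the value, gradient and Hessian of $f_t$ at an adaptively chosen point. The loss $f_t$ cannot be evaluated in later rounds. Algorithms are deterministic, with unrestricted memory and computation. OPEN-M is such an algorithm with $k=1$.

We write $e_t=\|x_t-x_t^*\|$ and

$$
V_T=\sum_{t<T}\|x_{t+1}^*-x_t^*\|,\qquad
R_{\rm d}(T)=\sum_{t\le T}\big[f_t(x_t)-f_t(x_t^*)\big],\qquad
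\mathrm{Vio}(T)=\sum_{t\le T}\operatorname{dist}(x_t,\mathcal X_t).
$$

The violation $\sum_t\|A_tx_t-b_t\|$ used in [3] is at most $\max_t\|A_t\|\cdot\mathrm{Vio}(T)$.

### B. Assumptions

**Assumption 1.** The restriction of $f_t$ to $\mathcal A_t$ is $h$-strongly convex and has an $L$-Lipschitz Hessian.

**Assumption 2.** $\|x_1^*\|\le D$ and $\|x_{t+1}^*-x_t^*\|\le\bar v$ for all $t$, where $D\ge\bar v$.

The positive constants $h,L,\bar v,D$ are known and otherwise arbitrary. No upper bound on the Hessian is assumed. Set $\rho=h/L$ and $\nu=\bar v/\rho$. The minimax tracking error is

$$
\mathcal E=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \limsup_{t\to\infty}e_t .
$$

With $\nu_0=2^{-21}$, define

$$
\Gamma=
\begin{cases}
1,&k=1,\ \nu\le\nu_0,\\
1+d\nu,&k=1,\ \nu>\nu_0,\\
1+\min\{\nu^2k^{-7},\ d^{3/4}\nu^{1/2}k^{-5/2}\},&k\ge2 .
\end{cases}
$$

From here on, $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ hide absolute constants only.

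### C. Reduced problem

As in [3], we parametrize $\mathcal A_t$ by an isometry $\iota_t(z)=F_tz+\hat x_t$ with $z\in\mathbb R^d$. We additionally align consecutive parametrizations. A related device is used in [16] for chasing low-dimensional bodies.

**Lemma 1.** *Given $\iota_t$ and $\mathcal A_{t+1}$, one can choose $\iota_{t+1}$ so that $\|z-z'\|\le\sqrt2\,\|\iota_t(z)-\iota_{t+1}(z')\|$ for all $z,z'$.*

*Proof.* By the polar decomposition, the orthonormal columns of $F_{t+1}$ can be chosen so that $M=F_t^\top F_{t+1}$ is symmetric and $0\preceq M\preceq I$. Let $y\in\mathcal A_t$ and $y'\in\mathcal A_{t+1}$ be a closest pair, so that $y-y'$ is orthogonal to both subspaces. Choose $\hat x_{t+1}$ so that $y$ and $y'$ have the same coordinates $z_0$. With $\alpha=z-z_0$ and $\alpha'=z'-z_0$,

$$
\begin{aligned}
\|\iota_t(z)-\iota_{t+1}(z')\|^2
&\ge\|\alpha\|^2+\|\alpha'\|^2-2\alpha^\top M\alpha'\\
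&=\tfrac12(\alpha-\alpha')^\top(I+M)(\alpha-\alpha')+\tfrac12(\alpha+\alpha')^\top(I-M)(\alpha+\alpha'),
\end{aligned}
$$

which is at least $\frac12\|z-z'\|^2$. ∎

Take $\hat x_1=\Pi_{\mathcal A_1}(0)$. The reduced optima $z_t^*=\iota_t^{-1}(x_t^*)$ then start in $B(0,D)$ and move by at most

$$v:=\sqrt2\,\bar v$$

per round. If an algorithm for the reduced problem decides $z_t$, we play $x_1=0$ and $x_t=\iota_{t-1}(z_t)$ for $t\geq2$. Then

$$
e_t\le\|z_t-z_{t-1}^*\|+\bar v\le\|z_t-z_t^*\|+3\bar v\qquad(t\ge2).
\tag{2}
$$

Until the end of Section III-B we work in $\mathbb R^d$ with drift bound $v$, and keep the names $f_t,\mathcal X_t,x_t^*$ for the reduced objects.

### D. Feasible Newton update

We drop the index $t$. Let $m_a$ be the second-order Taylor polynomial of $f$ at $a$.

**Definition 1.** The *Newton update* at $a\in\mathcal X$ with radius $\delta>0$ is the minimizer $z$ of $m_a$ over $\mathcal X\cap B(a,\delta)$.

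Since $a$ is feasible and interior to the ball, there is a multiplier $\lambda\ge0$ such that $\lambda(a-z)-\nabla m_a(z)$ lies in the normal cone of $\mathcal X$ at $z$. Moreover, $\lambda=0$ unless $\|z-a\|=\delta$. Set

$$
g=\lambda(a-z)+\nabla f(z)-\nabla m_a(z),\qquad \ell(x)=f(z)+\langle g,x-z\rangle .
$$

One evaluation gives $z$ and $\lambda$. A second, at $z$, gives $g$ and $\ell$.

**Lemma 2.** *We have $\ell\le f$ on $\mathcal X$. Moreover, with $r=\|z-x^*\|$,*

$$
\langle g,a-z\rangle\ge\delta\|g\|-L\delta^3,\tag{3}
$$

$$
\lambda\langle a-z,z-x^*\rangle\ge hr^2-\tfrac L2\|z-a\|^2r.\tag{4}
$$

*Proof.* The vector $g$ is a subgradient at $z$ of $f$ plus the indicator of $\mathcal X$. Hence $\ell\le f$ on $\mathcal X$, and strong convexity gives $\langle g,z-x^*\rangle\ge hr^2$. Taylor's theorem gives $\|g-\lambda(a-z)\|\le\frac L2\|z-a\|^2$, and (4) follows. The same estimate and complementarity give $\langle g,a-z\rangle\ge\lambda\delta^2-L\delta^3/2$ and $\lambda\delta\ge\|g\|-L\delta^2/2$, which imply (3). ∎

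### E. Pursuit of a moving point

Fix a ball $B(c,R)$, a number of rounds $N$ with $Nv\le R$, and a *margin* $s>0$. A *pursuer* holds a position $w$. During a round it may receive any number of *cuts*, which are unit vectors. It updates $w$ after each cut and at the end of each round.

A point $u$ *obeys* the cut $\theta$ if $\langle\theta,w-u\rangle\ge s$, where $w$ is the position at which the cut was received. A *path* is a sequence $u_1,\dots,u_N$ with steps of length at most $v$.

**Lemma 3.** *Let $s\ge 2v/\sqrt d$. There is a pursuer with the following property. If some path in $B(c,R)$ is such that each $u_t$ obeys all cuts of round $t$, then the number of cuts is at most*

$$
J(s)=24\min\{R^2/s^2,\ \sqrt d\,R/s\}.
$$

*If $s>R$, that number is zero.*

The first pursuer below is the perceptron; see [17] for its use with drifting targets. The second uses log-concave density updates, as in [18], and a Gaussian comparator, as in [19]. We need two standard facts. Log-concavity is preserved by products and convolutions [20]. A half-space containing the mean of a log-concave density has mass at least $1/e$ [21].

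*Proof.* **Case $R\le\sqrt d\,s$.** Start at $w=c$ and replace $w$ by $w-s\theta$ after each cut. Each cut lowers $\|w-u_t\|^2$ by at least $s^2$. The distance therefore never exceeds $R+Nv\le2R$, and each step of the path raises its square by at most $4Rv$. There are at most $5R^2/s^2$ cuts. If $s>R$, no point of $B(c,R)$ obeys the first cut.

**Case $R>\sqrt d\,s$.** Set $\sigma=s/2$, $\alpha=v/(\sqrt d\,\sigma)\le1$ and $\varsigma^2=\alpha(2-\alpha)\sigma^2$. The pursuer keeps a density $\pi$, initially $\mathcal N(c,R^2I/d)$, and $w$ is its mean. After a cut it replaces $\pi$ by $\pi e^{-\psi}/Z$, where

$$
\psi(x)=\big(1+\langle\theta,x-w\rangle/\sigma\big)_+
$$

and $Z$ normalizes. At the end of a round it convolves $\pi$ with $\mathcal N(0,\varsigma^2I)$. The density stays log-concave.

Consider the relative entropy $\Phi=\mathrm{KL}\big(\mathcal N(u_t,\sigma^2I)\,\|\,\pi\big)\ge0$. Initially,

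$$
\Phi\le\frac d8+d\log\frac{R}{\sqrt d\,\sigma}\le\frac{\sqrt d\,R}{\sigma}.
$$

A cut changes $\Phi$ by $\mathbb E\psi(X)+\log Z$, where $X\sim\mathcal N(u_t,\sigma^2I)$. Since $u_t$ obeys the cut, $\mathbb E\psi(X)\le\mathbb E(G-1)_+<0.09$ for a standard normal $G$. Since $\psi\ge1$ on a half-space containing $w$, we have $Z\le1-e^{-1}(1-e^{-1})$ and $\log Z<-0.26$. Each cut thus lowers $\Phi$ by more than $1/6$.

For the end of a round, let $\xi$ be an independent standard Gaussian vector and let $Y\sim\pi$. Put

$$
X'=u_{t+1}+(1-\alpha)(X-u_t)+\varsigma\xi,\qquad Y'=Y+\varsigma\xi .
$$

Then $X'\sim\mathcal N(u_{t+1},\sigma^2I)$, and $Y'$ has the updated density. Apply the chain rule to the pairs $(X,X')$ and $(Y,Y')$, and then marginalize. This shows that $\Phi$ grows by at most

$$
\frac{\mathbb E\|u_{t+1}-u_t-\alpha(X-u_t)\|^2}{2\varsigma^2}
\le\frac{v^2+\alpha^2d\sigma^2}{2\alpha\sigma^2}=\frac{\sqrt d\,v}{\sigma}.
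$$

As $Nv\le R$, there are at most $12\sqrt d\,R/\sigma=24\sqrt d\,R/s$ cuts. ∎

## III. Online Cutting-plane Newton Method

We now present the Online Cutting-plane Newton Method (OCN-M). It plays a fixed centre $c$ during an epoch, and collects cuts that are valid *if* the optimum is far from $c$. The pursuers place the evaluations so that these cuts exclude every path near $c$. The centre then takes a short step toward the remaining paths. The step makes progress if the optimum was far, and is harmless otherwise.

### A. One round

Given a centre $c$ and a radius $R$, define $q$ and $s$ as follows.

- If $k=1$, let $q=0$ and $s=\frac12\sqrt{\rho R}$.
- If $k\ge2$, let $q$ be the largest integer with $2^{q+2}-2\le k$, and let $s=(4^{q-10}\rho R^2/36)^{1/3}$.

In both cases $k/8<2^q\le k$. For $i=0,\dots,q$, put

$$
s_i=\min\{4^{q-i}s,\,2R\},\qquad \tau_i=\min\{1,2^{10-i}\},\qquad \Delta_i=18L\tau_i^2s_i^3 .
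$$

Pursuer $i$ has margin $s_i$. To *cut along* a vector means to give the pursuer its normalization, or an arbitrary unit vector if it is zero.

> **Algorithm 1: one round**
>
> Let $\mathcal Y=\mathcal X_t\cap B(c,R)$. If $\mathcal Y$ is empty, end the round and return $\mathcal C_t=\mathcal X_t$.
>
> For phases $i=0,\dots,q$, repeat the following $2^i$ times.
>
> 1. Let $w$ be the position of pursuer $i$. Set $\tilde w=\Pi_{\mathcal Y}(w)$ and $a=(1-\tau_i)y+\tau_i\tilde w$.
> 2. Compute the Newton update $z$ at $a$ with radius $2\tau_is_i$. If $k\ge2$, also compute $g$ and $\ell$.
> 3. Apply the first rule that holds.
>    - If $\|w-\tilde w\|\ge s_i$, cut along $w-\tilde w$.
>    - If $k=1$, cut along $a-z$.
>    - If $(1-\tau_i)\big(f_t(y)-f_t(z)\big)\le\tau_i\Delta_i/2$, cut along $g$.
>    - Otherwise make no cut, and call the iteration a *descent*.
> 4. Let $y$ be the point of least loss among the points $z$ of this round.
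>
> Let $j$ be the last phase in which at least half of the iterations made a cut. Undo this round's cuts for every pursuer other than $j$. End the round for all pursuers and return
>
> $$\mathcal C_t=\begin{cases}\{u\in\mathcal X_t:\ \lambda\langle a-z,z-u\rangle>0\},&k=1,\\ \{u\in\mathcal X_t:\ \ell(u)\le f_t(y)-\Delta_q\ \text{ for every }\ell\text{ of this round}\},&k\ge2.\end{cases}$$

Since $\tau_0=1$, the first iteration does not use $y$ and always makes a cut. Hence $j$ exists. The algorithm makes at most $k$ evaluations, and $\mathcal C_t$ is convex.

The combination in step 1 is the usual coupling of accelerated methods [7], [22]. The phases serve a different purpose: descents in one phase certify the cuts of the previous phase, although the optimal value is unknown.

**Lemma 4.**

1. *If $\|x_t^*-c\|\ge6R$, then $x_t^*\in\mathcal C_t$.*
2. *Every $u\in\mathcal C_t\cap B(c,R)$ obeys all cuts retained in round $t$.*

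*Proof.* Both claims are immediate if $\mathcal Y$ is empty, so suppose it is not.

(1) Write $z=(1-\tau_i)y+\tau_i\big(\tilde w+(z-a)/\tau_i\big)$. The second point in this combination is within $R+2s_i\le5R$ of $c$. By induction, every $z$ lies in $B(c,5R)$, and so $\|z-x_t^*\|\ge R$.

If $k=1$, then $\frac L2\|z-a\|^2\le2Ls^2=hR/2$, and the right side of (4) is positive. If $k\ge2$, the choice of $s$ gives $\Delta_q\le hR^2/2$. Strong convexity then yields

$$
\ell(x_t^*)\le f_t(x_t^*)\le f_t(y)-hR^2/2\le f_t(y)-\Delta_q .
$$

(2) Since $u\in\mathcal Y$, it obeys every cut along $w-\tilde w$. For the other cuts, $\|w-\tilde w\|<s_j$. It therefore suffices to prove $\langle\theta,\tilde w-u\rangle\ge2s_j$.

Let $k=1$. Then $u\in\mathcal C_t$ forces $\lambda>0$, so $\|a-z\|=2s_0$. As $a=\tilde w$, we get $\langle a-z,\tilde w-u\rangle>\|a-z\|^2$, as required.

Let $k\ge2$. We first show that every iteration of phase $j$ satisfies

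$$
\ell(u)\le f_t(z)-\Delta_j.\tag{5}
$$

For $j=q$, this follows from the definition of $\mathcal C_t$. For $j<q$, phase $j+1$ contains more than $2^j$ descents. In particular $\tau_{j+1}<1$, so $\tau_{j+1}=2^{9-j}$. That phase lowers $f_t(y)$ by at least

$$2^j\tau_{j+1}\Delta_{j+1}/2=256\,\Delta_{j+1}\ge\Delta_j,$$

because $s_j\le4s_{j+1}$ and $\tau_j\le2\tau_{j+1}$. The final value of $f_t(y)$ is thus at most $f_t(z)-\Delta_j$, and (5) holds.

Now take a cut along $g$ in phase $j$, with $y$ as it was at that iteration. Since $\ell$ is affine and $\ell(y)\le f_t(y)$,

$$
\tau_j\ell(\tilde w)\ge f_t(z)+\langle g,a-z\rangle-(1-\tau_j)f_t(y).
$$

Apply (3) with $\delta=2\tau_js_j$ and the test of step 3. We obtain

$$
\ell(\tilde w)\ge f_t(z)+2s_j\|g\|-8L\tau_j^2s_j^3-\Delta_j/2>f_t(z)+2s_j\|g\|-\Delta_j .
$$

Together with (5), this gives $\langle g,\tilde w-u\rangle>2s_j\|g\|$. In particular $g\ne0$, and the claim follows. ∎

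### B. Tracking error

Let $R_*=C\Gamma\bar v$, where the absolute constant $C$ is so large that every $R\ge R_*$ satisfies $R\ge128v$ and

$$
ks^2\ge2^{18}Rv\quad\text{or}\quad ks\ge2^{18}\sqrt d\,v.\tag{6}
$$

Such a constant exists. For $k=1$, the first alternative holds when $\nu\le\nu_0$, and the second holds when $R$ exceeds a constant times $dv^2/\rho$. For $k\ge2$, we have $s^3\asymp k^2\rho R^2$. The two alternatives then hold when $R$ exceeds a constant times $v^3/(k^7\rho^2)$ and $d^{3/4}v^{3/2}/(k^{5/2}\rho^{1/2})$, respectively.

> **Algorithm 2: OCN-M**
>
> Set $c=0$ and $R=\max\{R_*,D/8\}$. Repeat the following epoch.
>
> 1. Set $N=\lfloor R/(128v)\rfloor$ and start fresh pursuers $0,\dots,q$.
> 2. For $N$ rounds, play $c$ and run Algorithm 1. Number the returned sets $\mathcal C_1,\dots,\mathcal C_N$.
> 3. Let $\mathcal U$ be the set of first points of paths with $u_t\in\mathcal C_t$ for all $t$. Choose a unit vector $\theta$ with $\langle\theta,u-c\rangle\ge R/2$ for all $u\in\mathcal U$.
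> 4. Set $c\leftarrow c+\frac R2\theta$, and then $R\leftarrow\max\{R_*,(1-2^{-10})R\}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $1\le k\le d$. Then OCN-M is well defined, and its decisions in the original space satisfy $e_t\le9R+3\bar v$, where $R$ is the current radius. The radius equals $R_*$ after a number of rounds that depends only on $d,k,\rho,\bar v,D$. In particular,*

$$\mathcal E=O(\Gamma\bar v).$$

*Proof.* We first show that step 3 is possible. By (6), $k\le d$ and $R\ge128v$, every margin is at least $2v/\sqrt d$. Hence Lemma 3 applies.

Suppose that $\mathcal U$ meets $B(c,R/2)$. The corresponding path stays in $B(c,R)$, and by Lemma 4 it obeys all retained cuts. Pursuer $i$ therefore retains at most $4^{i-q}J(s)$ cuts. This includes the case $s_i=2R$, in which it retains none. In each round, some pursuer $i$ retains at least $2^{i-1}$ cuts. Using (6),

$$
N\le\sum_{i=0}^q2^{1-i}4^{i-q}J(s)\le\frac{32J(s)}{k}\le\frac{768}{2^{18}}\,\frac Rv<\frac{R}{256v}\le N,
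$$

a contradiction. The set $\mathcal U$ is convex, being a projection of a convex set of paths. It can thus be separated from $B(c,R/2)$, and $\theta$ exists.

Next we show by induction that $\|x^*-c\|\le8R$ at the start of each epoch, where $x^*$ is the optimum of its first round. This holds initially. Let $c^+=c+R\theta/2$.

If $\|x^*-c\|<7R$, then $\|x^*-c^+\|\le7.5R$. Otherwise all optima of the epoch are at least $6R$ from $c$. Lemma 4 then gives $x^*\in\mathcal U$, so

$$
\|x^*-c^+\|^2\le\|x^*-c\|^2-R^2/4\le(8R-R/64)^2 .
$$

The optimum moves by at most $Nv\le R/128$ before the next epoch starts. In both cases its distance to $c^+$ is then at most $8(1-2^{-10})R$, which completes the induction.

Within an epoch the reduced error is at most $9R$, and (2) gives the bound on $e_t$. The radii decrease geometrically to $R_*$ on a schedule that does not depend on the instance. ∎

**Remark 1.** The bound depends on $n$ only through $d$, however quickly the constraint matrices rotate. It counts evaluations, not arithmetic. We use exact means of log-concave densities and have not optimized the constants.

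### C. Dynamic regret and constraint violation

Theorem 1 confines the optimum to known balls. Adding a local method makes the cumulative error proportional to the drift that actually occurs.

**Theorem 2.** *Under Assumptions 1 and 2, there is an algorithm with one evaluation per round such that, for all $T$,*

$$
\sum_{t\le T}e_t\le O(1+d\nu^2)\,V_T+C',\qquad
\mathrm{Vio}(T)\le O(1+\sqrt d\,\nu)\,V_T+C',
$$

*where $C'$ depends only on $d,\rho,\bar v,D$. If $f_t(x_t)-f_t(x_t^*)\le l\,e_t$ at the played points, as assumed in [3], then $R_{\rm d}(T)$ is at most $l$ times the first bound.*

*Proof.* Run OCN-M with $k=1$ on the odd rounds only, with drift bound $2\bar v$, without playing its decisions. At each even round it supplies a known ball $\mathcal B_t\ni x_t^*$ of radius $E_t$. The radii do not depend on the instance, and $E_t=O\big((1+d\nu)\bar v\big)$ after a transient.

Play $x_1=0$. For odd $t$, set $x_{t+1}=\Pi_{\mathcal X_t}(x_t)$. For even $t$, evaluate $f_t$ at $a=\Pi_{\mathcal X_t\cap\mathcal B_t}(x_t)$ and set

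$$
x_{t+1}=\arg\min_{x\in\mathcal X_t}\ m_a(x)+\frac{h}{8\rho^2}\|x-a\|^4 .
$$

Let $r_t=\|x_{t+1}-x_t^*\|$. For even $t$, let $\sigma=\|x_{t+1}-a\|$ and $\tilde e=\|a-x_t^*\|\le\min\{e_t,2E_t\}$. The proof of (4) applies within $\mathcal A_t$, with $\lambda=h\sigma^2/(2\rho^2)$, and gives

$$
\tfrac\lambda2(\tilde e^2-\sigma^2-r_t^2)\ge hr_t^2-\tfrac L2\sigma^2r_t .
$$

If $\sigma=0$, then $r_t=0$. Otherwise

$$
\tilde e^2-r_t^2\ge\sigma^2+4\rho^2r_t^2/\sigma^2-2\rho r_t\ge2\rho r_t .
$$

In both cases,

$$
r_t\le\tilde e\qquad\text{and}\qquad r_t\le(2E_t/\rho)(e_t-r_t).\tag{7}
$$

Thus $r_t\le e_t$ in every round. Since $e_{t+1}\le r_t+\|x_{t+1}^*-x_t^*\|$,

$$
\sum_{t\le T}(e_t-r_t)\le D+V_T,\qquad
\sum_{t\le T}e_t\le2(D+V_T)+2\sum_{t\le T,\ t\text{ even}}r_t .
$$

During the transient use $r_t\le2E_t$, and afterwards use (7). This proves the first bound.

The projection inequality gives $\operatorname{dist}(x_t,\mathcal X_t)^2\le e_t^2-r_t^2\le2e_t(e_t-r_t)$. By Cauchy–Schwarz, $\mathrm{Vio}(T)^2\le2(D+V_T)\sum_{t\le T}e_t$, which proves the second. ∎

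## IV. Lower Bounds

We now show that Theorem 1 cannot be improved. It suffices to construct unconstrained instances in $\mathbb R^d$. To embed them in $\mathbb R^n$, constrain the other $p$ coordinates to be zero and add $h$ times their squared norm to the loss.

### A. Hiding the optimum for one round

A small unpredictable displacement of the optimum can absorb all $k$ evaluations, so that a much larger displacement goes unseen. The adaptive choice of orthogonal directions below is the resisting oracle of [23]. The chain used for $k\ge2$ is modelled on [10], with a new last link.

**Lemma 5.** *There is an absolute constant $\kappa>0$ with the following property. Let $U\subset\mathbb R^d$ be a subspace of dimension $2k$, let $c\in\mathbb R^d$, and let $S,\varepsilon>0$. Suppose that*

$$
r:=\begin{cases}\kappa S^2/\rho,&k=1,\\ \kappa\big(S^3/(k^{7/2}\rho)\big)^{1/2},&k\ge2\end{cases}
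$$

*satisfies $r\ge S$. Then an adversary can answer $k$ evaluations and afterwards name $\xi\in U$ with $\|\xi\|=S$, so that the following holds. For every $\zeta\perp U$ with $\|\zeta\|\le r$, some $f$ satisfying Assumption 1 on $\mathbb R^d$ agrees with all the answers and has its minimizer within $\varepsilon$ of $c+\xi+\zeta$.*

*Proof.* Translate so that $c=0$. We may assume that all $k$ evaluations are used. On receiving the $j$th point $a_j$, choose a unit vector $w_j\in U$ orthogonal to $a_1,\dots,a_j$ and $w_1,\dots,w_{j-1}$. These are at most $2k-1$ linear conditions. Write $z_j(x)=\langle w_j,x\rangle$.

**Case $k=1$.** Drop the index. Put $\xi=Sw$, $\varrho=\|a\|+2r$ and

$$
P(x)=-\frac{2h}{S^2}\,z(x)^2\langle\zeta,x-a\rangle .
$$

As $z(a)=0$, this is a homogeneous cubic in $x-a$. Its third derivative has norm $O(hr/S^2)=O(\kappa L)$. Let $\eta$ be a smooth radial function with a fixed profile, equal to $1$ on $B(0,2)$ and to $0$ outside $B(0,3)$. Define

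$$
f(x)=h\|x\|^2+K\big(z(x)-S\big)^2+\eta\Big(\frac{x-a}{\varrho}\Big)P(x)+C_1\kappa L\big(\|x-a\|-\varrho\big)_+^3 .
$$

The third term has third derivative $O(\kappa L)$ and Hessian $O(\kappa L\varrho)$. The function $(\|x-a\|-\varrho)_+^3$ is convex and has an $O(1)$-Lipschitz Hessian. Outside $B(a,2\varrho)$, that Hessian is at least $\frac32\varrho I$. Choose the absolute constant $C_1$ so that the last two terms have a positive semidefinite total Hessian there. For small enough $\kappa$, the Hessian of $f$ is $L$-Lipschitz.

Inside $B(a,2\varrho)$, every vector $y$ satisfies

$$
|y^\top\nabla^2P\,y|\le O(\kappa L\varrho)\,|\langle w,y\rangle|\,\|y\| .
$$

Hence $\nabla^2f\succeq hI+Kww^\top$ everywhere once $K$ is large, uniformly in $\zeta$.

The point $\xi+\zeta$ is interior to $B(a,\varrho)$. In the gradient there, the terms along $\zeta$ cancel. So $\nabla f(\xi+\zeta)=\beta w$, with $|\beta|$ bounded independently of $K$ and $\zeta$. For $y=\xi+\zeta-x^*$, we get

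$$
h\|y\|^2+K\langle w,y\rangle^2\le\beta\langle w,y\rangle,
\qquad\text{so}\qquad h\|y\|^2\le\beta^2/(4K).
$$

Fix $K$, independently of $\zeta$, so large that $\|y\|\le\varepsilon$. The value, gradient and Hessian of $f$ at $a$ are those of its first two terms, which do not involve $\zeta$. The adversary answers with these.

**Case $k\ge2$.** Let $z_j^*=(2k+1-j)\delta$ for $j\le k$, with $\delta>0$ chosen so that $\xi=\sum_jz_j^*w_j$ has norm $S$. Then $k^{3/2}\delta\le S\le2k^{3/2}\delta$. Fix a smooth convex $\chi$ with $\chi=0$ on $(-\infty,\frac12]$ and $\chi'=1$ on $[1,\infty)$. Put

$$
z_{k+1}(x)=k\delta\Big[1+\sin\frac{\langle\zeta,x-\zeta\rangle}{2r^2}\Big],\qquad
\phi_k=\frac{4hr^2}{k\delta},\qquad \phi_{j-1}=\phi_j+2hz_j^*,
$$

and

$$
f(x)=h\|x\|^2-\phi_0z_1(x)+\delta\sum_{j=1}^k\phi_j\,\chi\Big(\frac{z_j(x)-z_{j+1}(x)}{\delta}\Big).
$$

*Minimizer.* At $\xi+\zeta$, every argument of $\chi$ equals $1$ and $\nabla z_{k+1}=k\delta\zeta/(2r^2)$. The definition of the $\phi_j$ gives $\nabla f(\xi+\zeta)=0$.

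*Convexity.* The only term of $\nabla^2f$ that can fail to be positive semidefinite is $-\phi_k\chi'\nabla^2z_{k+1}$. Its norm is at most $\phi_kk\delta/(4r^2)=h$. Hence $\nabla^2f\succeq hI$.

*Smoothness.* Since $k^3\delta^2\le S^2\le r^2$, we have $\phi_j\le\phi_k+4hk^2\delta\le2\phi_k$. For a unit vector $y$, we have $\sum_{j<k}|\langle w_j-w_{j+1},y\rangle|^3\le4\sqrt2$. For $i=1,2,3$, the $i$th derivative of $z_{k+1}$ has norm at most $k\delta(2r)^{-i}\le\delta^{1-i}$. The third derivative of $f$ therefore has norm

$$
O(\phi_k/\delta^2)=O(hr^2k^{7/2}/S^3)=O(\kappa^2L),
$$

which is at most $L$ for small $\kappa$.

*Answers.* At $a_j$ we have $z_j=\dots=z_k=0$ and $z_{k+1}\ge0$. Summands $j,\dots,k$ thus vanish near $a_j$. What remains of $f$ involves only $w_1,\dots,w_j$, and not $\zeta$. The adversary answers with that part. ∎

### B. Hiding the optimum forever

Lemma 5 consumes one displacement per round. The adversary prepares about $N$ displacements at once in orthogonal subspaces. Each can then reach a size of order $\sqrt N\,\bar v$ before it is used.

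**Theorem 3.** *Let $d\ge2k+1$. If $k=1$, suppose that $\nu\le\nu_0$ or $\nu\ge\nu_1:=8/\kappa$. For every algorithm there is an instance satisfying Assumptions 1 and 2, with $\|x_1^*\|\le\bar v$, such that*

$$
\limsup_{T\to\infty}\frac1T\sum_{t\le T}e_t=\Omega(\Gamma\bar v).
$$

*Together with Theorem 1, this proves (1).*

*Proof.* Starting from $x_0^*=0$, the adversary can always move the optimum by $\bar v$ directly away from $x_t$ and use $f_t(x)=\frac h2\|x-x_t^*\|^2$. This gives $e_t\ge\bar v$ and settles every case with $\Gamma=O(1)$.

Let $Q=\nu^2/k^7$, and let $r(m)$ be the value of $r$ in Lemma 5 for $S=\frac12\bar v\sqrt m$:

$$
r(m)=\tfrac14\kappa\bar v\nu m\quad(k=1),\qquad r(m)=8^{-1/2}\kappa\bar v\,m^{3/4}Q^{1/4}\quad(k\ge2).
$$

Let $N'=\lfloor(d-1)/(2k)\rfloor\ge d/(4k)$. For $k=1$ and $\nu\ge\nu_1$, take $N=N'$. For $k\ge2$, take $N=\min\{N',\lfloor\kappa^4Q/1024\rfloor\}$. If $N=0$, then $\Gamma=O(1)$, so assume $N\ge1$. These choices give

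$$
r(m)\ge2\bar vm\quad(1\le m\le N),\qquad r(N)=\Omega(\Gamma\bar v).\tag{8}
$$

Choose mutually orthogonal subspaces $U_1,\dots,U_N$ of dimension $2k$, indexed modulo $N$. Choose a unit vector $\omega$ orthogonal to all of them. Let $N_t=\min\{\lceil t/2\rceil,N\}$.

*The transcript.* In round $t$, answer as in Lemma 5 with

$$
U=U_t,\qquad c=c_t:=\sum_{j<t}\xi_j,\qquad S=\tfrac12\bar v\sqrt{N_t},\qquad\varepsilon=\bar v/20 .
$$

Call the named vector $\xi_t$. The hypothesis $r\ge S$ follows from (8). This defines all answers, decisions and vectors $\xi_t$ before any loss is fixed.

*Two paths.* Set

$$
\alpha_{j,t}=\min\Big\{1,\Big(1-\frac{j-t}{N_j}\Big)_+\Big\},\qquad
\beta_t=\tfrac12\min\{\bar v(t-2N)_+,\ r(N)\},
$$

$$
u_t^\pm=\sum_{j\ge1}\alpha_{j,t}\xi_j\pm\beta_t\omega .
$$

The sum is finite and $u_0^\pm=0$. Displacement $\xi_j$ is built up evenly over the $N_j$ steps that end at round $j$.

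The coefficients that change between $t-1$ and $t$ have indices in $I_t=\{j:t\le j<t+N_j\}$. Every such $j$ satisfies $j<t+N$ and $j\le2t-1$. Hence the vectors $\xi_j$, $j\in I_t$, lie in distinct subspaces. Moreover $|I_t|\le\min\{t,N\}\le2N_t$, and $N_t\le N_j\le2N_t$ on $I_t$. It follows that

$$
\|u_t^\pm-u_{t-1}^\pm\|^2\le\sum_{j\in I_t}\frac{\bar v^2}{4N_j}+\frac{\bar v^2}4\le\frac34\bar v^2 .
$$

*Two instances.* Write $u_t^\pm=c_t+\xi_t+\zeta_t^\pm$, where

$$
\zeta_t^\pm=\sum_{j\in I_t\setminus\{t\}}\alpha_{j,t}\xi_j\pm\beta_t\omega .
$$

This vector is orthogonal to $U_t$ and has norm at most $\bar vN_t+\beta_t$. We have $\beta_t=0$ unless $N_t=N$, so (8) bounds the norm by $r(N_t)$.

Lemma 5 now gives admissible losses $f_t^\pm$ that agree with the transcript and have minimizers within $\varepsilon$ of $u_t^\pm$. Since $\sqrt3/2+1/10<1$, both sequences satisfy Assumption 2 with $\|x_1^*\|\le\bar v$.

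The algorithm makes the same decisions on both instances. For all large $t$, their optima are at least $r(N)-2\varepsilon$ apart. On one of them, the upper limit of the average error is therefore at least $r(N)/2-\varepsilon\ge r(N)/3$. By (8), this is $\Omega(\Gamma\bar v)$. ∎

**Remark 2.** These instances start from the known point $x_0^*=0$, so a perfect initialization does not help. Their optima are unconstrained minimizers, so the upper limit of $R_{\rm d}(T)/T$ is $\Omega(h\Gamma^2\bar v^2)$. Since $V_T\le\bar vT$, the coefficient of $V_T$ in the first bound of Theorem 2 must be $\Omega(d\nu)$ when $\nu\ge\nu_1$. Its dependence on $d$ is thus optimal, but a gap of a factor $\nu$ remains.

## V. Conclusion

We have determined, up to absolute constants, the best tracking error that deterministic second-order methods can guarantee for strongly convex problems with time-varying constraints. It is governed by the normalized drift $\nu$, the degrees of freedom $d$ and the number of evaluations $k$. Fast drift never prevents tracking in finite dimension. One evaluation per round also suffices for regret and violation linear in $V_T$, including under inequality constraints.

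The characterization (1) does not cover $k\ge d/2$, or the window $\nu_0<\nu<\nu_1$ when $k=1$. The lower bounds do not cover randomized algorithms, and those for $k=1$ use very large Hessians. Whether the upper bounds can be attained with the arithmetic of ordinary Newton steps remains open.
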